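\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\MG}{\mathcal{MG}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Ho}{\mathrm{H}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
The Price of Unique Equilibria in Infinite-Horizon Markov Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Uniqueness and continuity in the payoffs are two properties that make an equilibrium suitable for value-based learning. Risk-averse quantal-response equilibrium (RQE) has both in every discounted two-player Markov game, provided that the players are sufficiently risk-averse and boundedly rational. We ask how much rationality any solution concept with these properties can retain, and find that for stationary policies the answer is almost none. Let $H=1/(1-\gamma)$ be the effective horizon. For every continuous map from games to stationary policies, there is a two-player identical-interest game in which the selected policies earn $O(\log H)$, while one player can raise the common return to at least $H-1$, out of a possible $H$, by deviating alone. This is tight up to the logarithm. The bound needs no complexity assumption and covers all choices of risk measures and regularizers that make RQE continuous. Normalized exploitability also tends to one for time-dependent Markov policies. For history-dependent policies, in contrast, the optimal exploitability does not depend on the discount factor. It is at most $1/2$ for two players and equals $1-(2-o(1))/n$ for $n$ players.
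\end{abstract}

\section{INTRODUCTION}
A multi-agent Q-learning algorithm solves a stage game at every state and feeds the result into its next estimate. If the stage game has several solutions, or if its solution jumps when the estimate moves slightly, the iteration need not settle \cite{hu,zinkevich}. It is therefore natural to look for a solution concept that names one outcome in every game and depends continuously on the game. Nash equilibrium does neither, and its stationary version is also hard to compute \cite{dgz,jms}.

Mazumdar, Panaganti and Shi \cite{mps} introduced risk-averse quantal-response equilibrium (RQE) as a tractable alternative. Zhang and Mazumdar \cite{zm25} showed that RQE is unique and Lipschitz in the payoffs under a monotonicity condition that involves only the players' behavioral parameters. Under a further condition linking these parameters to the discount factor, they obtained a Q-learning algorithm that converges in every two-player Markov game. Later work weakened the conditions and developed actor-critic and function approximation methods \cite{zm26,gonzales}. These results leave a basic question unanswered. When the parameters are strong enough to give uniqueness in all games, how far can the players be from responding well to each other, and could a different behavioral model do better?

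Some loss is unavoidable for a familiar reason: a continuous rule that moves from one convention of a coordination game to the other must hesitate on the way \cite{lamport}. In one-shot two-player games the loss is limited, because a smoothed version of the algorithm of \cite{dmp} is continuous and has exploitability arbitrarily close to $1/2$ or less. The impossibility results that we know of do not say how large the loss is in Markov games. The hardness results of \cite{dgz,jms} restrict efficient algorithms at small constant accuracy, and the amplification in \cite{deng} reaches large errors by adding players. The results of \cite{hart,milionis,soleymani} concern convergence of learning dynamics, rather than the dependence of an outcome on the game.

In this paper we answer the question for two-player discounted Markov games, up to a logarithm. Normalize values to $[0,1]$ and put $H=1/(1-\gamma)$. We prove that the smallest worst-case exploitability of a continuous concept with stationary policies satisfies
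\begin{equation}\label{eq:main}
1-\frac{80\ln H+17}{H}\ \le\ \eps_2^{\rm st}(\gamma)\ \le\ 1-\frac{1}{2H}.
\end{equation}
The upper bound comes from a rule that ignores the future. In the worst case, therefore, no continuous concept improves on the margin of myopic play by more than a logarithmic factor. The hard games have identical interests and $O(\log H)$ states. The bound applies to RQE in the regimes of \cite{zm25,zm26} and to every iterate of the associated Q-learning algorithm.

We then show that the cause is lack of memory. Time-dependent Markov policies still have exploitability $1-\widetilde O(H^{-1/2})$. With history-dependent policies the discount factor becomes irrelevant, and the optimal exploitability for $n$ players is $1-(2-o(1))/n$. The upper bound uses regularized player--adversary games, in the spirit of \cite{mps,zm25}. The classical guarantee for $n$ players is $1-1/n$ \cite{hemon,briest}. Its leading coefficient was recently improved for polynomial-time algorithms \cite{tang}. Our contribution in this part is a continuous rule together with a matching unconditional lower bound.

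\section{PRELIMINARIES}
\subsection{Discounted Markov Games and Exploitability}
Fix $\gamma\in[0,1)$ and write $[n]=\{1,\dots,n\}$. A \emph{format} consists of a finite state set $\sS$, an initial state $s_0$, and finite action sets $\sA_1,\dots,\sA_n$. A Markov game $\MG=(\mathbf r,P)$ of this format has rewards $r_i(s,\mathbf a)\in[0,1]$ and a transition kernel $P(\cdot|s,\mathbf a)$. It has \emph{identical interests} if all $r_i$ coincide.

A \emph{history-dependent} policy maps the past states and joint actions, together with the current state, to a distribution over actions. It is \emph{Markov} if it uses only the current state and time, and \emph{stationary} if it uses only the current state. Players randomize independently. The normalized value and the \emph{exploitability} of a profile $\pi$ are
\begin{align*}
V_i^\pi&=(1-\gamma)\,\E_\pi\Big[\sum_{\tau\ge0}\gamma^\tau r_i(s_\tau,\mathbf a_\tau)\Big],\\
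\gap(\pi)&=\max_i\,\sup_{\pi_i'}\big(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\big),
\end{align*}
where $\pi_i'$ ranges over all policies. Every profile has $\gap(\pi)\le1$.

\subsection{Continuous Solution Concepts}
\begin{definition}
A \emph{continuous solution concept} $\Phi$ specifies, for each format, a map from games to policy profiles such that every action probability is continuous in $(\mathbf r,P)$. We write
\[
\eps_n^{\rm st}(\gamma)=\inf_\Phi\,\sup_{\MG}\ \gap\big(\Phi(\MG)\big),
\]
where $\Phi$ has stationary policies and $\MG$ ranges over $n$-player games of all formats. We define $\eps_n^{\rm Mk}(\gamma)$ and $\eps_n^{\rm hd}(\gamma)$ in the same way for Markov and history-dependent policies.
\end{definition}

A concept may depend on $\gamma$ and on the format in any way. It need not be computable, and it may treat players and actions asymmetrically. Since the set of stationary profiles is compact, any stationary equilibrium notion with a closed graph and exactly one equilibrium in every game is continuous.

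Q-learning gives further examples. Consider a stage rule that assigns a strategy pair $\pi(\mathbf R)$ and values $v_i(\mathbf R)$ to each pair $\mathbf R$ of payoff matrices, and the operator
\[
(\sT\mathbf Q)_i(s,\mathbf a)=r_i(s,\mathbf a)+\gamma\,\mathcal R_i\big((v_i(\mathbf Q(s',\cdot)))_{s'},P(\cdot|s,\mathbf a)\big).
\]
Here $\mathcal R_i$ evaluates the random next value, for instance by an expectation or a risk measure. We call this scheme continuous if $\pi$, $v_i$ and $\mathcal R_i$ are continuous.

In the RQE scheme, player $i$ minimizes
\[
\sup_{p_i}\big\{-\pi_i^TR_ip_i-D_i(p_i,\pi_{-i})\big\}+\epsilon_i\nu_i(\pi_i),
\]
and $-v_i$ is the equilibrium value of this objective. Under strong monotonicity, $\pi(\mathbf R)$ is unique and Lipschitz \cite[Theorem 3.3]{zm25}. The scheme is then continuous when the penalties and regularizers are continuous, and also for the KL and log-barrier pair of \cite{zm26}.

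\begin{proposition}\label{prop:q}
For a continuous scheme, the following are continuous solution concepts with stationary policies.

(a) The policy $s\mapsto\pi(\mathbf Q_k(s,\cdot))$ for any fixed $k$ and step sizes, where $\mathbf Q_0=0$ and $\mathbf Q_{j+1}=(1-\alpha_j)\mathbf Q_j+\alpha_j\sT\mathbf Q_j$.

(b) The policy $s\mapsto\pi(\mathbf Q^*(s,\cdot))$, if $\sT$ has a unique fixed point $\mathbf Q^*$ in every game and these fixed points are bounded over each format.
\end{proposition}
\begin{proof}
The map $\sT$ is jointly continuous in $(\mathbf Q,\mathbf r,P)$, so (a) follows by induction. For (b), take a convergent sequence of games. Its fixed points are bounded, and each of their limit points is a fixed point of the limit game. Hence they converge to the unique such point.
\end{proof}

The hypothesis of (b) holds if $\sT$ is a contraction with a common modulus $\gamma_0<1$, since then $\|\mathbf Q^*\|\le\|\sT0\|/(1-\gamma_0)$.

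\subsection{One-Shot Games}
Let $\eps_n$ be the analogous optimal exploitability for $n$-player normal form games with payoffs $U_i\in[0,1]$. The \emph{margin} of player $i$ at a mixed profile $x$ is
\[
M_i(x)=1-\max_bU_i(b,x_{-i})+U_i(x),
\]
so that $\gap(x)=1-\min_iM_i(x)$. The next lemma is a smoothed form of the mixing argument in \cite{dmp,hemon,briest}.

\begin{lemma}\label{lem:repair}
Fix $\theta\in(0,1)$. For every game, profile $x$ and $d\in[0,1]^n$ there is a profile $x'$, continuous in these data, with
\[
M_i(x')\ge M_i(x)\prod_j(1-d_j)+(1-\theta)d_i\prod_{j>i}(1-d_j).
\]
In particular, $\eps_n\le1-1/n$.
\end{lemma}
\begin{proof}
For $i=1,\dots,n$ in turn, replace $x_i$ by $(1-d_i)x_i+d_ib_i$, where $b_i$ is the unique maximizer of $U_i(\cdot,x_{-i})-\theta\|\cdot\|_2^2$ at the current profile. This step is continuous, and $M_i(b_i,x_{-i})\ge1-\theta$. Each margin is nonnegative and concave in each single player's strategy. Step $i$ therefore keeps at least a fraction $1-d_i$ of every margin, and adds a further $(1-\theta)d_i$ or more to $M_i$. This proves the inequality. For the last claim, start from the uniform profile with $d_i=1/i$, which gives margins of at least $(1-\theta)/n$.
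\end{proof}

\section{CONTINUOUS SOLUTION CONCEPTS FROM A VIEW OF SYMMETRY}
In this section we show that a continuous concept can be made to hesitate in many coordination problems at once. For one problem this is easy. Start from a symmetric game, choose a convention that the concept does not favor, and tilt the game toward it until the players have partly adopted it. With several problems, the convention favored in one may change as we tilt the others. We handle this by also varying, continuously, which actions stand for which convention.

\subsection{A Poincar\'e--Miranda Theorem with Symmetry}
Fix $L\ge1$. Let $G=\{\pm1\}^L$ with coordinatewise multiplication, and let $\sigma_l\in G$ flip coordinate $l$. Put $N=L2^{L+1}+2$. Let $E$ be the set of arrays $u\in[0,1]^{[N]\times G}$ whose largest entry is $1$ and which have, for each $k$, at most one $g$ with $u(k,g)>0$.

The group $G$ acts freely on $E$ by $(gu)(k,b)=u(k,gb)$. Dividing $u$ by the sum of its entries identifies $E$ with the $N$-fold join of the finite set $G$. Hence $E$ is compact and $(N-2)$-connected \cite{matousek}.

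\begin{lemma}\label{lem:top}
Let $h:[0,1]^L\times E\to\R^L$ be continuous. Suppose that for every $l$ and $(t,u)$:

(a) if $t_l=0$, then $\min\{h_l(t,u),h_l(t,\sigma_lu)\}\le0$;

(b) if $t_l=1$, then $h_l(t,u)\ge0$.

\noindent Then $h$ has a zero.
\end{lemma}

The lemma is related to the parametrized Borsuk--Ulam theorem of \cite{schick}. Step 2 below is the usual index argument \cite{fadell}, and Step 3 uses the instability of Steenrod squares in the manner of \cite{dwyer}. All cohomology has coefficients in $\mathbb F_2$. We use the following standard facts \cite{hatcher,milnor}.
\begin{itemize}
\item If finitely many open sets cover a space, and a class is given that vanishes on each, then the product of these classes is zero.
\item The kernel of pullback to a double cover consists of the multiples of the class $w\in\Ho^1$ of that cover.
\item Steenrod squares are natural, $\Sq^0$ is the identity, and $\Sq^dy=0$ if $\deg y<d$. For $w\in\Ho^1$, the Cartan formula gives $\Sq^i(wy)=w\,\Sq^iy+w^2\,\Sq^{i-1}y$.
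\end{itemize}

\begin{proof}
\emph{Step 1: reduction to a coincidence.} Let $\iota$ be a homeomorphism from $[0,1]^L$ onto the closed upper hemisphere of $S^L$. Let $f:S^L\to[0,1]^L$ fold the sphere onto that hemisphere and then apply $\iota^{-1}$. For $(z,u)\in S^L\times E$, put $t=f(z)$ and let $t^l$ be $t$ with coordinate $l$ set to zero. Define
\begin{align*}
F_l(z,u)&=h_l(t^l,u)-h_l(t^l,\sigma_lu),\\
\psi_l(z,u)&=\min\{1,\max\{0,t_l-h_l(t,u)\}\},
\end{align*}
and the closed sets
\begin{align*}
Z&=\{(z,u):F_l(z,gu)=0\text{ for all }l\text{ and }g\in G\},\\
C&=\{(z,u):z=\iota(\psi(z,u))\}.
\end{align*}

A point of $C\cap Z$ gives a zero of $h$. Indeed, $t=\psi(z,u)$ at such a point. If $0<t_l<1$, this gives $h_l=0$. If $t_l=1$, it gives $h_l\le0$, and (b) gives equality. If $t_l=0$, it gives $h_l\ge0$, while $F_l=0$ and (a) give $h_l\le0$.

Suppose that $C\cap Z=\emptyset$. Let $\Omega$ be the complement of $\bigcup_ggC$, where $G$ acts on the factor $E$. The set $\Omega$ is open and invariant, and it contains $Z$. On $\Omega$ we have $z\ne\iota\psi$. So the projection $\Omega\to S^L$ is homotopic to $-\iota\psi$, which factors through a cube. Consequently the generator $\xi$ of $\Ho^L(S^L)$ pulls back to zero on $\Omega$. We show that this is impossible.

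Let $G_j$ be generated by $\sigma_1,\dots,\sigma_j$, and put $\Omega_j=\Omega/G_j$. Write $\Ho^*(BG)=\mathbb F_2[w_1,\dots,w_L]$, where $w_l$ corresponds to the $l$-th coordinate character. Set
\[
B_j=\mathbb F_2[\xi,w_1,\dots,w_j]/(\xi^2)\subseteq\Ho^*(S^L\times BG).
\]
Each $B_j$ is closed under Steenrod squares. We claim that for $j=L,\dots,0$,
\begin{equation}\label{eq:inj}
B_j\to\Ho^*(\Omega_j)\ \text{ is injective in degrees}\le2^jL .
\end{equation}
The case $j=0$ says that $\xi\ne0$ on $\Omega$, which is the desired contradiction.

\emph{Step 2: the case $j=L$.} For a character $\chi$ of $G$, let
\[
F_{l,\chi}(z,u)=\sum_{g\in G}\chi(g)F_l(z,gu).
\]
This vanishes for the trivial character, because $F_l(z,\sigma_lu)=-F_l(z,u)$. By Fourier inversion, the invariant open sets $W_{l,\chi}=\{F_{l,\chi}\ne0\}$ with $\chi\ne1$ cover the complement of $Z$.

On $W_{l,\chi}/G$, the function $F_{l,\chi}$ is a nowhere vanishing section of the line bundle of $\chi$. The class $w_\chi$ of that bundle, which is a nonzero linear form in $w_1,\dots,w_L$, therefore vanishes there.

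Let $\alpha\in B_L$ have degree at most $2^LL$ and vanish on $\Omega/G$. Then $\alpha\prod_l\prod_{\chi\ne1}w_\chi$ vanishes on $S^L\times E/G$. Its degree is at most $N-2$. In these degrees $B_L\to\Ho^*(S^L\times E/G)$ is injective, since $E$ is $(N-2)$-connected. No $w_\chi$ is a zero divisor in $B_L$, so $\alpha=0$.

\emph{Step 3: from $j$ to $j-1$.} Let $\alpha\in B_{j-1}$ be homogeneous of degree $d\le2^{j-1}L$ and vanish on $\Omega_{j-1}$. The double cover $\Omega_{j-1}\to\Omega_j$ has class $w_j$. Hence $\alpha=w_jy$ on $\Omega_j$ for some $y$ of degree $d-1$. The Cartan formula gives a telescoping sum on $\Omega_j$:
\[
\sum_{i=0}^dw_j^{d-i}\,\Sq^i\alpha=w_j\,\Sq^dy=0 .
\]
The left side is the image of an element of $B_j$ of degree $2d\le2^jL$, and that element is zero by \eqref{eq:inj}. Viewed as a polynomial in $w_j$ over $B_{j-1}$, it has $\alpha$ as the coefficient of $w_j^d$. Thus $\alpha=0$, which completes the induction.
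\end{proof}

\subsection{Forcing Partial Coordination}
In all our hard games, each player has the action set $[N]\times G$. Given parameters $(t,u)\in[0,1]^L\times E$, an action $(k,b)$ produces a random \emph{ballot} in $G$ in two steps. First, $v\in G$ is drawn with probability
\[
u(k,bv)+2^{-L}\Big(1-\sum_gu(k,g)\Big).
\]
Then each coordinate $v_l$ is independently overwritten by $+1$ with probability $t_l$. Different ballots are drawn independently. The law of a ballot is continuous in $(t,u)$ and has three properties.
\begin{itemize}
\item[(B1)] Some action $a^u$ produces $(+1,\dots,+1)$ with certainty. Any $(k,b)$ with $u(k,b)=1$ does.
\item[(B2)] If $t_l=1$, then coordinate $l$ is always $+1$.
\item[(B3)] If $t_l=0$, then replacing $u$ by $\sigma_lu$ flips coordinate $l$ in the law of the ballot of every action.
\end{itemize}

A \emph{contest game} is a two-player Markov game with a common reward that depends only on the state. It has $L$ contest states, numbered $1,\dots,L$, and at all other states the transitions ignore the actions. At contest state $l$, the players \emph{agree} if their ballots have the same $l$-th coordinate. The next state is drawn from one fixed distribution if they agree, and from another if they do not. Averaging over the ballots gives an ordinary Markov game $\MG(t,u)$, continuous in $(t,u)$.

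\begin{proposition}\label{prop:force}
Fix a contest game, a time $\tau_l$ for each contest state, a number $p\in[1/4,1]$, and a continuous concept $\Phi$ with Markov policies. Under $\Phi(\MG(t,u))$, let $x_l$ and $y_l$ be the probabilities that the ballots of players 1 and 2 have $l$-th coordinate $+1$ when they act at state $l$ and time $\tau_l$. Then for some $(t,u)$ and all $l$,
\begin{equation}\label{eq:force}
x_ly_l=p,\qquad(1-x_l)(1-y_l)\le(1-\sqrt p)^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $h_l=x_ly_l-p$, which is continuous. If $t_l=1$, then $h_l=1-p\ge0$ by (B2).

Suppose that $t_l=0$. Flipping coordinate $l$ of both ballots does not affect agreement at any state, so (B3) gives $\MG(t,\sigma_lu)=\MG(t,u)$. The concept returns the same policies for both parameters. Hence replacing $u$ by $\sigma_lu$ turns $(x_l,y_l)$ into $(1-x_l,1-y_l)$. Since $x_l(1-x_l)y_l(1-y_l)\le1/16$, one of the products $x_ly_l$ and $(1-x_l)(1-y_l)$ is at most $1/4\le p$.

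Lemma \ref{lem:top} now gives the equality in \eqref{eq:force}. The inequality follows from $x_l+y_l\ge2\sqrt p$.
\end{proof}

At these parameters the players agree at contest $l$ with probability at most $p+(1-\sqrt p)^2$. If player 1 switches to $a^u$ they agree with probability $y_l$, and if player 2 does, with probability $x_l$. The concept still decides which player gains more from switching, and it may decide differently at each state. The games of the next section use only products over the two players, which makes this choice irrelevant.

\section{EXPLOITABILITY OF MARKOV POLICIES IN DISCOUNTED TWO-PLAYER GAMES}
\subsection{Stationary Policies}
We arrange the contests as the rungs of a ladder. A birth--death chain multiplies the odds at its states, as in finite-memory hypothesis testing \cite{hellman}. A constant loss at each rung then becomes an exponential loss in survival time.

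\begin{theorem}\label{thm:stat}
Let $\gamma\in(0,1)$, $H=1/(1-\gamma)$ and $L=\lceil5\ln H\rceil$. For every continuous concept $\Phi$ with stationary policies, there is a two-player identical-interest game with $L+1$ states and $\mathrm{poly}(H)$ actions in which $\pi=\Phi(\MG)$ satisfies
\[
V^\pi\le\frac{16L}{H},\qquad V^{\pi_i',\pi_{-i}}\ge1-\frac1H
\]
for some player $i$ and some constant action $\pi_i'$. Moreover, both bounds in \eqref{eq:main} hold.
\end{theorem}
\begin{proof}
The states are $0,1,\dots,L$, with $s_0=L$. State $0$ is absorbing and has reward $0$. Every other state $l$ is a contest state with reward $1$. After disagreement the state moves to $l-1$. After agreement it moves to $\min\{l+1,L\}$ with probability $1/2$, and otherwise stays. Each player has $N2^L=\mathrm{poly}(H)$ actions. Apply Proposition \ref{prop:force} with $p=9/16$, so that
\[
x_ly_l=\tfrac9{16},\qquad(1-x_l)(1-y_l)\le\tfrac1{16}.
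\]

\emph{The selected policies.} At each contest the players agree with probability at most $10/16$. The expected change of the state is thus at most $5/16-6/16=-1/16$. If $T$ is the absorption time, summing over the first $\tau$ steps gives
\[
0\le\E[s_{\tau}]\le L-\E[\min\{T,\tau\}]/16 .
\]
Hence $\E[T]\le16L$ and $V^\pi\le16L/H$.

\emph{A deviation.} Suppose player $i$ always plays $a^u$. Let $c_l$ be the resulting agreement probability, so $c_l=y_l$ for $i=1$ and $c_l=x_l$ for $i=2$. Put $\rho_l^{(i)}=2(1-c_l)/c_l$. Then
\[
\rho_l^{(1)}\rho_l^{(2)}=\frac{4(1-x_l)(1-y_l)}{x_ly_l}\le\frac49 .
\]
We can therefore fix $i$ with $\prod_{l=1}^L\rho_l^{(i)}\le(2/3)^L\le H^{-2}$, where we used $5\ln(3/2)>2$. For this player define
\[
K_j=\prod_{l=1}^j\rho_l^{(i)},\qquad\phi(l)=\sum_{j=l}^{L-1}K_j ,
\]
with $K_0=1$. We have $\phi\ge0$, $\phi(L)=0$ and $\phi(0)\ge1$.

At a state $1\le l<L$, the expected change of $\phi$ under the deviation is $(1-c_l)K_{l-1}-(c_l/2)K_l=0$. It is also zero at state $0$. At state $L$ it equals $(1-c_L)K_{L-1}\le K_L\le H^{-2}$. It follows that
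\begin{equation}\label{eq:survive}
\Pr(s_\tau=0)\le\E[\phi(s_\tau)]\le\tau H^{-2}.
\end{equation}
Since $(1-\gamma)\sum_\tau\tau\gamma^\tau\le H$, the deviation has value at least $1-1/H$. The exploitability is thus at least $1-(16L+1)/H$, which gives the lower bound in \eqref{eq:main}.

\emph{The upper bound.} In an arbitrary game, apply the one-shot rule of Lemma \ref{lem:repair} to the immediate rewards at each state. A deviation gains at most $(1-\gamma)(1+\theta)/2$ in the first step, and at most $\gamma$ afterwards. Letting $\theta\to0$ gives $\eps_2^{\rm st}(\gamma)\le1-1/(2H)$.
\end{proof}

The deviation does not buy expected reward by taking on risk. By \eqref{eq:survive}, it gives both players the maximal reward in each of the first $H$ steps with probability at least $1-1/H$. Combining the theorem with Proposition \ref{prop:q} gives the following.

\begin{corollary}
Fix $\gamma$, and choose the risk measures and regularizers in any way that makes the RQE scheme continuous. The choice may depend on $\gamma$ and on the format. For every $k$, the $k$-th Q-learning iterate has exploitability at least $1-(80\ln H+17)/H$ in some two-player identical-interest game. If the Bellman operator is a contraction with a common modulus over each format, the same holds for the stationary RQE itself.
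\end{corollary}

Conversely, a stationary equilibrium notion with a closed graph that always exists and guarantees smaller exploitability must have several equilibria in some game. The theorem also covers exact policy gradient from a fixed initialization, and any deterministic neural network with continuous activations that maps games to stationary policies. In particular, the best-iterate guarantees known for identical-interest games \cite{leonardos} cannot hold for an iterate fixed in advance.

If the concept is invariant under relabeling the actions at a state, as a unique RQE with symmetric penalties and regularizers is, then two actions suffice. Let the action be the vote itself, overwritten by $+1$ with probability $t_l$. Invariance gives $x_l=y_l=1/2$ when $t_l=0$, and the ordinary Poincar\'e--Miranda theorem yields \eqref{eq:force}.

\subsection{Time-Dependent Markov Policies}
Backward induction, as used in \cite{mps}, gives policies that depend on time and needs no contraction. This does not prevent the exploitability from tending to one.

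\begin{theorem}\label{thm:markov}
As $\gamma\to1$,
\[
\eps_2^{\rm Mk}(\gamma)\ge1-O\big(H^{-1/2}\ln^3H\big).
\]
The bound holds already for identical-interest games.
\end{theorem}
\begin{proof}
Let $H\ge e$, and set
\[
q=H^{-1/2},\quad D=\lceil\ln^2H\rceil,\quad R=\lceil\sqrt H\ln H\rceil .
\]
Put $\eta=1-q^{1/D}$. Then $\eta\le(\ln H)/(2D)\le1/2$ and $4\eta^2D\le1$.

The game consists of $R$ attempts, each with $D$ contests. The contest states are the pairs $(j,d)\in[R]\times[D]$, and $s_0=(1,1)$. Agreement at $(j,d)$ leads to $(j,d+1)$, or to an absorbing goal if $d=D$. Disagreement leads through $D-d$ waiting states to $(j+1,1)$, or to an absorbing failure state if $j=R$. The reward is $1$ at the goal and $0$ elsewhere. State $(j,d)$ can be visited only at time $(j-1)D+d-1$. Apply Proposition \ref{prop:force} with these times and $p=(1-\eta)^2$.

Under the selected policies, an attempt succeeds with probability at most
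\[
(p+\eta^2)^D\le p^D(1+4\eta^2)^D\le eq^2 .
\]
Hence $V^\pi\le eR/H$.

If player $i$ always plays $a^u$, let $b_j^{(i)}$ be the probability that attempt $j$ succeeds once started. By \eqref{eq:force}, $b_j^{(1)}b_j^{(2)}=p^D=q^2$, so $b_j^{(1)}+b_j^{(2)}\ge2q$. For one of the players, therefore, $\sum_jb_j^{(i)}\ge Rq\ge\ln H$. With this player's deviation, all attempts fail with probability $\prod_j(1-b_j^{(i)})\le1/H$. Otherwise the goal is reached by time $RD$. The deviation thus has value at least $(1-1/H)\gamma^{RD}\ge1-(1+RD)/H$. The exploitability is at least $1-(1+RD+eR)/H$.
\end{proof}

\section{EXPLOITABILITY OF HISTORY-DEPENDENT POLICIES}
We now show that with memory the optimal exploitability depends only on the number of players, and we determine it to first order.

\begin{proposition}\label{prop:hd}
For all $n$ and $\gamma$, $\eps_n^{\rm hd}(\gamma)=\eps_n$. In particular, $\eps_2^{\rm hd}(\gamma)\le1/2$.
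\end{proposition}
\begin{proof}
Given a one-shot game, let the first joint action $\mathbf a$ pay $U_i(\mathbf a)$ and lead to an absorbing state that pays $U_i(\mathbf a)$ forever. The first step of a continuous concept on these Markov games is a continuous one-shot concept with the same exploitability. Thus $\eps_n^{\rm hd}(\gamma)\ge\eps_n$.

Conversely, truncate a Markov game after $T$ steps and take its normal form, whose actions are deterministic history-dependent plans. Its payoffs lie in $[0,1]$ and are continuous in $(\mathbf r,P)$. Apply a continuous one-shot concept, and mix each strategy with weight $\delta$ of the uniform distribution. By Kuhn's theorem \cite{kuhn}, conditioning on a player's own past actions gives an equivalent history-dependent policy. This conversion is continuous because the strategies have full support. Play uniformly after time $T$. The exploitability increases by at most $\gamma^T+2n\delta$, which can be made arbitrarily small.
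\end{proof}

\subsection{A Lower Bound from Elimination}
\begin{theorem}\label{thm:lower}
For every $n\ge3$, $\eps_n\ge1-2/n$.
\end{theorem}
\begin{proof}
Fix $\delta>0$. Choose $\eta\in(0,1/2]$, and then $L$, so that $\eta n^2+n(1-\eta)^L\le\delta$.

Each player's action produces one ballot, and the ballots are read in rounds $l=1,\dots,L$. If at least three players remain at the start of round $l$, those whose $l$-th coordinate is in the strict minority among them are removed. Otherwise nobody is removed. A player's payoff is its probability of remaining at the end. This one-shot game is continuous in $(t,u)$. By (B3), it is unchanged by $u\mapsto\sigma_lu$ when $t_l=0$.

Fix a continuous concept. Under its profile, let $T_i$ be the first coordinate at which the ballot of player $i$ is $-1$, with $T_i=\infty$ if there is none. Define
\[
m_l=\sum_i\Pr(T_i\ge l),\qquad d_l=\sum_i\Pr(T_i=l),
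\]
and $h_l=\eta m_l-d_l$. If $t_l=1$, then $d_l=0$ and $h_l\ge0$. If $t_l=0$, then $u\mapsto\sigma_lu$ preserves $m_l$ and replaces $d_l$ by $m_l-d_l$, so one of the two values of $h_l$ is nonpositive. Lemma \ref{lem:top} gives parameters at which $d_l=\eta m_l$ for all $l$.

At these parameters, some $T_i$ is infinite with probability at most $m_{L+1}=n(1-\eta)^L$. By independence, two finite $T_i$ coincide with probability at most $\sum_ld_l^2\le\eta n^2$. So with probability at least $1-\delta$, the $T_i$ are finite and distinct.

Whenever the finite $T_i$ are distinct, induction on $l$ shows the following. If at least three players remain at the start of round $l$, they are exactly those with $T_i\ge l$, and the round removes exactly the player with $T_i=l$, if there is one.

On the event above, therefore, at most two players remain at the end. Moreover, any single player whose ballot is replaced by $(+1,\dots,+1)$ remains. Thus some player has payoff at most $2/n+\delta$, and obtains at least $1-\delta$ by switching to $a^u$. Let $\delta\to0$.
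\end{proof}

\subsection{A Matching Rule from Player--Adversary Games}
In Lemma \ref{lem:repair}, a player's response counts only if no later player responds. We double the margin by making each response robust to one later responder. If a player has no such robust response, the others can instead lower its best payoff at little cost. A single game against an imagined adversary handles both cases.

\begin{theorem}\label{thm:upper}
As $n\to\infty$, $\eps_n=1-(2-o(1))/n$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:lower}, it remains to construct a rule.

\emph{Parameters.} Fix $\delta\in(0,1)$ and let $\varphi(z)=(1+z)e^{-z}$. Since $\int_0^\infty\varphi=2$, we can choose $K$ and $\zeta>0$ with
\[
c:=\zeta\sum_{k=1}^K\varphi(k\zeta)\ge2-\delta .
\]
Split the players into groups $I_1,\dots,I_K$ of sizes $n_k$, with $n_k/n\to\zeta\varphi(k\zeta)/c$. Put $J_k=I_1\cup\dots\cup I_k$.

A player $i\in I_k$ will be \emph{active} with probability $\lambda_i=\zeta/n_k$, independently of the others. It then uses a strategy $p_i$, and otherwise it uses a fixed default action. Let $x_i$ denote this mixture. Let $\mathcal E_i$ be the event that at most one player of $J_k\setminus\{i\}$ is active, and put $\omega_i=\Pr(\mathcal E_i)$. By the Poisson limit theorem, $\omega_i\to\varphi(k\zeta)$, so $n\lambda_i\omega_i\to c$. Set
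\[
\beta=\frac{\delta}{4K\zeta},\quad\rho=\frac4{n\beta},\quad\theta=\frac{\beta^2}n,\quad\mu=\frac{2-2\delta}n .
\]
We have $\beta<1$, because $K\zeta\ge c>1$. For large $n$ and all $i$, we have $\lambda_i\le1$, $K\rho<1$ and
\begin{equation}\label{eq:target}
(1-K\rho)\lambda_i\omega_i\ge\mu .
\end{equation}

\emph{Construction.} We treat the groups in the order $k=K,\dots,1$. At stage $k$, the strategies $x_j$ with $j\notin J_k$ are known. For $i\in I_k$, $b\in\sA_i$ and $p=(p_j)_{j\in J_k}$, define
\[
\ell_i(b,p)=\E\big[(1-U_i(b,\mathbf a_{-i}))\mathbf 1_{\mathcal E_i}\big]\in[0,1].
\]
This is affine in $p$, since at most one $p_j$ is used on $\mathcal E_i$. Give player $i$ an extra option $*$ with $\ell_i(*,p)=\beta$. Extend $\ell_i$ linearly to distributions $y_i$ on $\sA_i\cup\{*\}$. Let $(y,\hat p^k)$ be the saddle point of
\[
\min_y\max_p\ \sum_{i\in I_k}\big(\ell_i(y_i,p)+\theta\|y_i\|_2^2\big)-\theta\sum_{j\in J_k}\|p_j\|_2^2 .
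\]
This game is strongly monotone. Its saddle point is therefore unique, and so continuous in the data.

Let $\bar y_i$ be $y_i$ with the mass of $*$ moved to the default action. For $i\in I_k$, set
\[
p_i=\big(1-(K-k+1)\rho\big)\bar y_i+\rho\sum_{k'\ge k}\hat p_i^{k'} .
\]
After stage 1, this defines $p$ and $x$ continuously in the game.

\emph{Margins.} Fix $k$. For $i\in I_k$, let $\ell_i^{\min}=\min_{b\in\sA_i}\ell_i(b,\hat p^k)$. The saddle point inequalities give
\begin{align}
\ell_i(y_i,\hat p^k)&\le\min\{\beta,\ell_i^{\min}\}+\theta,\label{eq:s1}\\
\sum_{i\in I_k}\ell_i(y_i,p)&\le n_k(\beta+\theta)+\theta n\le3\beta n_k .\label{eq:s2}
\end{align}

First suppose $\ell_i^{\min}\ge\beta/2$. On $J_k$, the final $p$ is a mixture that gives weight $\rho$ to $\hat p^k$. As $\ell_i$ is affine and nonnegative, every $b\in\sA_i$ satisfies
\[
1-U_i(b,x_{-i})\ge\ell_i(b,p)\ge\rho\beta/2=2/n .
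\]
Hence $M_i(x)\ge\mu$.

Now suppose $\ell_i^{\min}<\beta/2$. By \eqref{eq:s1}, $y_i(*)(\beta-\ell_i^{\min})\le\theta$, so $y_i(*)\le2\theta/\beta\le\beta$. Thus $\ell_i(\bar y_i,p)\le\ell_i(y_i,p)+\beta$. Using \eqref{eq:target},
\begin{align*}
M_i(x)\ge U_i(x)&\ge(1-K\rho)\lambda_i\big(\omega_i-\ell_i(\bar y_i,p)\big)\\
&\ge\mu-\lambda_i\big(\ell_i(y_i,p)+\beta\big).
\end{align*}

Let $d_i=\max\{0,\mu-M_i(x)\}$, which is continuous in the game. The two cases and \eqref{eq:s2} give
\[
\sum_id_i\le\sum_{k=1}^K\frac{\zeta}{n_k}\,4\beta n_k=\delta .
\]
Finally, apply Lemma \ref{lem:repair} with these weights. Since $M_i(x)+d_i\ge\mu$, every margin becomes at least $(1-\theta)(1-\delta)(2-2\delta)/n$. As $\delta$ was arbitrary and $\theta\to0$, the theorem follows.
\end{proof}

\section{CONCLUSIONS}
We have shown that a stationary solution concept that is continuous in all two-player discounted Markov games must be almost maximally exploitable in some identical-interest game. No choice of behavioral model avoids this. History-dependent policies remove the dependence on the horizon, and their optimal exploitability is $1-(2-o(1))/n$.

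Some gaps remain. The margins in \eqref{eq:main} differ by a logarithmic factor. For time-dependent Markov policies, we only place the optimal margin between $1/(2H)$ and $\widetilde O(H^{-1/2})$. We also do not determine $\eps_2$. Our lower bounds are worst-case statements about deterministic rules with independent policies. They leave room for randomized selection, correlated policies and restricted classes of games, and it would be useful to know how little memory already gives a margin independent of the horizon.

\begin{thebibliography}{99}
\bibitem{hu} J.~Hu and M.~P. Wellman, ``Nash Q-learning for general-sum stochastic games,'' \emph{J. Mach. Learn. Res.}, vol.~4, 2003.
\bibitem{zinkevich} M.~Zinkevich, A.~Greenwald, and M.~L. Littman, ``Cyclic equilibria in Markov games,'' in \emph{NIPS}, 2005.
\bibitem{dgz} C.~Daskalakis, N.~Golowich, and K.~Zhang, ``The complexity of Markov equilibrium in stochastic games,'' in \emph{COLT}, 2023.
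\bibitem{jms} Y.~Jin, V.~Muthukumar, and A.~Sidford, ``The complexity of infinite-horizon general-sum stochastic games,'' in \emph{ITCS}, 2023.
\bibitem{mps} E.~Mazumdar, K.~Panaganti, and L.~Shi, ``Tractable equilibrium computation in Markov games through risk aversion,'' arXiv:2406.14156, 2024.
\bibitem{zm25} Y.~Zhang and E.~Mazumdar, ``Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics,'' arXiv preprint, Aug. 2025.
\bibitem{zm26} Y.~Zhang and E.~Mazumdar, ``Provably convergent actor-critic for MARL through risk-aversion,'' arXiv:2602.12386, 2026.
\bibitem{gonzales} J.~Gonzales, M.~Horwitz, E.~Mazumdar, and L.~J. Ratliff, ``Strategically robust multi-agent reinforcement learning with linear function approximation,'' arXiv:2603.09208, 2026.
\bibitem{lamport} L.~Lamport, ``Buridan's principle,'' \emph{Found. Phys.}, vol.~42, 2012.
\bibitem{dmp} C.~Daskalakis, A.~Mehta, and C.~Papadimitriou, ``A note on approximate Nash equilibria,'' \emph{Theoret. Comput. Sci.}, vol.~410, 2009.
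\bibitem{deng} X.~Deng, N.~Li, Z.~Wang, and J.~Zhang, ``Hardness amplification for approximate Nash equilibrium with constantly many players,'' arXiv:2610.25608, 2026.
\bibitem{hart} S.~Hart and A.~Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol.~93, 2003.
\bibitem{milionis} J.~Milionis, C.~Papadimitriou, G.~Piliouras, and K.~Spendlove, ``Nash, Conley, and computation: Impossibility and incompleteness in game dynamics,'' arXiv:2203.14129, 2022.
\bibitem{soleymani} A.~Soleymani, G.~Farina, P.~Jaillet, and G.~Piliouras, ``Homological barriers to stable learning of first-order Nash equilibria,'' arXiv:2611.11693, 2026.
\bibitem{hemon} S.~H\'emon, M.~de~Rougemont, and M.~Santha, ``Approximate Nash equilibria for multi-player games,'' in \emph{SAGT}, 2008.
\bibitem{briest} P.~Briest, P.~W. Goldberg, and H.~R\"oglin, ``Approximate equilibria in games with few players,'' arXiv preprint, 2008.
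\bibitem{tang} J.~Tang, S.~Ding, and C.~Fang, ``Breaking the one-player extension barrier: History-aware repair for multiplayer approximate Nash equilibria,'' arXiv:2611.06076, 2026.
\bibitem{matousek} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{schick} T.~Schick, R.~S. Simon, S.~Spie\.z, and H.~Toru\'nczyk, ``A parametrized version of the Borsuk--Ulam theorem,'' \emph{Bull. London Math. Soc.}, vol.~43, 2011.
\bibitem{fadell} E.~Fadell and S.~Husseini, ``An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems,'' \emph{Ergodic Theory Dynam. Systems}, vol.~8, 1988.
\bibitem{dwyer} W.~G. Dwyer and C.~W. Wilkerson, ``Smith theory revisited,'' \emph{Ann. of Math.}, vol.~127, 1988.
\bibitem{hatcher} A.~Hatcher, \emph{Algebraic Topology}. Cambridge Univ. Press, 2002.
\bibitem{milnor} J.~W. Milnor and J.~D. Stasheff, \emph{Characteristic Classes}. Princeton Univ. Press, 1974.
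\bibitem{hellman} M.~E. Hellman and T.~M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{leonardos} S.~Leonardos, W.~Overman, I.~Panageas, and G.~Piliouras, ``Global convergence of multi-agent policy gradient in Markov potential games,'' in \emph{ICLR}, 2022.
\bibitem{kuhn} H.~W. Kuhn, ``Extensive games and the problem of information,'' in \emph{Contributions to the Theory of Games II}. Princeton Univ. Press, 1953.
\end{thebibliography}

\end{document}
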